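\documentclass[journal,onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\real}{\mathbb{R}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\ev}{\mathbf{e}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\eps}{\epsilon}

\title{\Large\bf Selective Recruitment Without Layer Stability:\\
Generic Linear-Threshold Hierarchies with Unique Equilibria\\
and One Sufficiently Actuated Node per Layer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
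Hierarchical selective recruitment models selective attention by a chain of linear-threshold networks with separated timescales. Task-irrelevant nodes are inhibited, and task-relevant nodes follow an equilibrium set by the layer above. The recruitment theorem of Nozari and Cort\'es requires every reduced layer below the top to be globally exponentially stable (GES) for all constant inputs. We show that uniqueness of equilibria is enough, provided that each layer that is not GES has generic weights and one task-irrelevant node that the control can drive over a sufficient range. This range must be unbounded or, in a saturated layer, contain a level at which the layer converges. Under a nonlinear sampled-data controller, that node stabilizes its layer while its own activity vanishes in the limit. After an initial transient, and while the top layer stays in a given bounded set, the inhibition and tracking errors are of the order of the first timescale ratio. This order cannot be improved in general. The original theorem is the special case in which all layers are GES. The proof rests on a global stabilization theorem for linear-threshold layers with one nonnegative input, whose two spectral hypotheses are also necessary.
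\end{abstract}

\section{Introduction}\label{sec:intro}

To follow one voice in a noisy room, the brain must quiet the neuronal populations that encode distractions and bring those that encode the voice under the command of higher areas. Nozari and Cort\'es~\cite{NC1,NC2} formalized this process as \emph{hierarchical selective recruitment} (HSR). Their model is a chain of linear-threshold networks, each faster than the one above it, with controls that act only on the task-irrelevant nodes. Their main theorem~\cite[Thm~IV.3]{NC2} states that, as the timescales separate, the task-irrelevant activity vanishes and the task-relevant activity of each layer tracks an equilibrium determined by the layer above.

That theorem assumes that the task-relevant part of each layer below the top, with the faster layers at equilibrium, is globally exponentially stable (GES) for all constant inputs. Every circuit that can oscillate is thereby excluded. The assumption looks unavoidable, since nothing is left to correct an instability once the task-irrelevant nodes are silent. However, the conclusion asks these nodes to be silent only \emph{in the limit}. A node whose rate is comparable to the tracking error meets this requirement and can still serve as an actuator. Our aim is to show that one such node can take the place of the stability assumption.

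\subsubsection*{Literature Review}

HSR has been extended to thalamocortical architectures in~\cite{MC} and is surveyed in~\cite{MNC}. Like~\cite{NC2}, these works silence the task-irrelevant nodes and apply Veliov's version of Tikhonov's theorem~\cite{Veliov} to the stable dynamics that remain. Recent work has clarified when a layer is GES. Retnaraj, Betteti, Bullo, and Cort\'es~\cite{RBBC} prove that Lyapunov diagonal stability suffices, for arbitrary time constants. Sab\u{a}u~\cite{Sabau} disproves the conjecture of~\cite{NC1} that it suffices for $-I+W$ to be totally Hurwitz, where $W$ is the synaptic matrix. Uniqueness of equilibria is weaker than both conditions and amounts to $I-W$ being a P-matrix~\cite[Thm~IV.1]{NC1}. We know of no earlier recruitment theorem for layers with unstable equilibria or attracting cycles.

Because firing rates are nonnegative, our problem is one of control with a one-sided input. For linear systems, Saperstone and Yorke~\cite{SY} and Brammer~\cite{Brammer} showed that only real eigenvalues create obstructions beyond the usual rank condition. Camlibel, Heemels, and Schumacher characterized stabilizability for one switching hyperplane and an unconstrained scalar input~\cite{CHS1}. The results for many hyperplanes in~\cite{CHS2,TC} rely on an invertibility hypothesis that calls for at least as many inputs as switching variables. Here there is one sign-constrained input, and every node has its own threshold.

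We borrow several ideas. Moving along a curve of controlled equilibria is the quasi-static deformation method of Coron and Tr\'elat~\cite{CT}. Building sampled feedback from open-loop controls, with compactness and scaling supplying exponential decay, is in the spirit of~\cite{CLSS,Grune}. First-order error bounds are classical for smooth singularly perturbed systems~\cite[Ch.~11]{Khalil}, and Simpson~\cite{Simpson} uses scaling to obtain uniform exponential stability in piecewise-linear fast dynamics with one switching surface.

\subsubsection*{Statement of Contributions}

Our first contribution is a stabilization theorem for one layer, actuated through a single task-irrelevant node that we call the \emph{pilot}. Suppose that the layer has unique equilibria and that the eigenvalues of its linear modes in the closed right half-plane are geometrically simple. Then, for almost all outgoing weights of the pilot, one of finitely many nonnegative pulses, scaled by the size of the error, halves any error at any constant input (Theorem~\ref{thm:pulses}). Neither hypothesis can be removed (Proposition~\ref{prop:nec}). The main step is a continuation argument in the \emph{growth rate} of the input, which lets us pass through intersections of arbitrarily many switching hyperplanes.

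Our second contribution is a recruitment theorem for any number of layers with unique equilibria (Theorem~\ref{thm:main}). Each layer below the top may either be GES, or have generic weights and a pilot with sufficient range. The theorem contains~\cite[Thm~IV.3]{NC2}, does not need its boundedness hypothesis, and gives an error bound of optimal order. The price, paid only in layers that are not GES, is the range condition and a controller that is nonlinear and sampled instead of affine.

Third, we exhibit an inhibitory ring, with an arbitrarily unstable equilibrium, that silencing fails to recruit and that our controller recruits using inhibition alone.%
\footnote{We write $[y]_0^m$ for the entrywise projection of $y$ onto $[0,m]$, $y^\pm=[\pm y]_0^\infty$, $\|\cdot\|$ for the Euclidean norm, and $\ones$ for the vector of ones. Vector inequalities are entrywise. For an index set $\sigma$, $y_\sigma$ and $M_{\sigma\sigma}$ are the corresponding subvector and principal submatrix. Piecewise-affine maps are continuous and have finitely many polyhedral pieces. The \emph{slope} of an affine map is its linear part. ``Almost every'' refers to Lebesgue measure. \emph{Total stability} is the standard fact that solutions of a Lipschitz system that start close enough to an asymptotically stable compact set stay in a prescribed neighborhood of it under all sufficiently small persistent perturbations.}

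\section{Problem Statement}\label{sec:problem}

We use the model of~\cite{NC2}. Layer $i\in\{1,\dots,N\}$ has state $x_i$ in the invariant box $X_i=\{x\in\real^{n_i}:0\le x\le m_i\}$, where $m_i\in(0,\infty]^{n_i}$, and obeys
\begin{equation}\label{eq:dyn}
\tau_i\dot x_i=-x_i+\big[W_{i,i-1}x_{i-1}+W_{i,i}x_i+W_{i,i+1}x_{i+1}+B_iu_i+c_i\big]_0^{m_i},\qquad u_i\ge0 .
\end{equation}
Terms that refer to layers $0$ or $N+1$ are absent throughout. Superscripts $0$ and $1$ denote task-irrelevant and task-relevant blocks, so $x_i=(x_i^0,x_i^1)$, and $W^{0\bullet}$, $W^{1\bullet}$ denote block rows. The top layer has only task-relevant nodes. The controls do not reach task-relevant nodes, $B_i^1=0$, but they can inhibit the others: $B_i^0u_i^\circ<0$ for some $u_i^\circ\ge0$. We put
\[
\eps_i=\tau_{i+1}/\tau_i,\qquad \eps=\max_i\eps_i .
\]

For $i=N,\dots,2$, the \emph{reduced dynamics} of layer $i$ with constant input $d$ is
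\begin{equation}\label{eq:red}
\dot y=-y+\big[W_{i,i}^{11}y+W_{i,i+1}^{11}h_{i+1}(W_{i+1,i}^{11}y+c_{i+1}^1)+d\big]_0^{m_i^1},\qquad 0\le y\le m_i^1,
\end{equation}
and $h_i(d)$ denotes its equilibrium. This recursion makes sense under the following assumption, which is hypothesis~(ii) of~\cite[Thm~IV.3]{NC2} with the stability requirement deleted.

\begin{assumption}[Unique equilibria]\label{as:U}
For $i=N,\dots,2$, the dynamics~\eqref{eq:red} has exactly one equilibrium for every $d$ and every value of $c_{i+1}^1$.
\end{assumption}

The maps $h_i$ are then piecewise affine and globally Lipschitz~\cite[Lemmas~IV.1 and~IV.2]{NC2}. The target of layer $i\ge2$ when the layer above is in state $\xi$, and the error of layer $i$, are
\[
H_i(\xi)=\big(0,\,h_i(W_{i,i-1}^{1\bullet}\xi+c_i^1)\big),\qquad \tilde x_i=x_i-H_i(x_{i-1}).
\]
The reduced-order model of the top layer is
\begin{equation}\label{eq:rom}
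\tau_1\dot{\bar x}_1=-\bar x_1+[W_{1,1}\bar x_1+W_{1,2}H_2(\bar x_1)+c_1]_0^{m_1},\qquad \bar x_1(0)=x_1(0).
\end{equation}
A controller achieves \emph{selective recruitment} if, for fixed $\tau_1$, every initial state, all $0<\underline t<\bar t<\infty$, and all $i\ge2$,
\begin{equation}\label{eq:limits}
\lim_{\eps\to0}\sup_{[0,\bar t]}\|x_1-\bar x_1\|=0,\qquad
\lim_{\eps\to0}\sup_{[\underline t,\bar t]}\Big(\|x_i^0\|+\big\|x_i^1-h_i(W_{i,i-1}^{11}x_{i-1}^1+c_i^1)\big\|\Big)=0 .
\end{equation}
This is the conclusion of~\cite[Thm~IV.3]{NC2}, obtained there when~\eqref{eq:rom} has bounded solutions and every system~\eqref{eq:red} is GES.

To describe the available actuation, we single out one task-irrelevant node of layer $i$, the \emph{pilot}. Let $\ev_i\in\real^{n_i}$ be its coordinate vector. Let $b_i=W_{i,i}^{1\bullet}\ev_i$ be its weights onto the task-relevant nodes of its layer.

\begin{definition}[Range of a layer]\label{def:range}
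Layer $i$ has \emph{range} $\bar v_i\in[0,\infty]$ if there is a locally Lipschitz map $U_i\ge0$ such that, for all $\xi\in X_{i-1}$, $z\in X_i$, and finite $v\in[0,\bar v_i]$,
\[
\big[Y_i(\xi,z)+B_i^0U_i(\xi,z,v)\big]_0^{m_i^0}=v\,\ev_i^0,
\]
where $Y_i(\xi,z)=W_{i,i-1}^{0\bullet}\xi+W_{i,i}^{0\bullet}z+W_{i,i+1}^{0\bullet}H_{i+1}(z)+c_i^0$.
\end{definition}

Thus $U_i$ sets the drive of the pilot to $v$ and shuts off the other task-irrelevant nodes. Three cases are worth noting.
\begin{itemize}
\item Every layer has range $0$. Take $U_i=\gamma(1+\ones^T\xi+\ones^Tz)u_i^\circ$ with $\gamma$ large, which is a feedback-feedforward control of the kind used in~\cite{NC2}. For a layer without task-irrelevant nodes we set $\bar v_i=0$ and $\ev_i=0$.
\item Suppose $B_i^0=-I$, and both the saturation level of the pilot and its entry of $Y_i$ are always at least $\bar v_i$, as with a persistent distractor. Then $U_i=(Y_i-v\ev_i^0)^+$ gives range $\bar v_i$ by inhibition alone.
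\item If the pilot is unsaturated and $B_i^0=[-I\ \ \ev_i^0]$, so that there is one excitatory channel, then the range is infinite.
\end{itemize}

We want to achieve~\eqref{eq:limits} when some of the systems~\eqref{eq:red} are not GES. Section~\ref{sec:single} treats one layer with a frozen input, and Section~\ref{sec:multi} treats the hierarchy.

\section{Stabilization of a Single Layer Through Its Pilot}\label{sec:single}

If the layer above is frozen at $\xi$, the layer below is at its target, and $u_i=U_i(\xi,z,v)$, then layer $i$ evolves in its own time unit according to the \emph{frozen dynamics}
\begin{equation}\label{eq:frozen}
\dot z=\Phi_i(z,\xi)+v\,\ev_i,\qquad
\Phi_i(z,\xi)=-z+\Big(0,\big[W_{i,i-1}^{1\bullet}\xi+W_{i,i}^{1\bullet}z+W_{i,i+1}^{1\bullet}H_{i+1}(z)+c_i^1\big]_0^{m_i^1}\Big).
\end{equation}
Note that $\Phi_i(H_i(\xi),\xi)=0$. We call $v$ the \emph{command}. Commands are piecewise continuous and bounded on bounded intervals.

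In this section we fix a layer with a pilot and assume that $h_{i+1}$ is single-valued. We write $n,\ev,b$ for $n_i,\ev_i,b_i$. The index of the pilot is $a$, and $V$ is the set of task-relevant indices.

\subsection{Spectral Conditions and Nondegeneracy}

Choose finitely many hyperplanes such that $h_{i+1}$ is affine on each of the open cells that they determine, and let $F_k$ be its slopes on these cells. Put
\[
G_k=W_{i,i}^{1\bullet}+W_{i,i+1}^{11}F_kW_{i+1,i}^{1\bullet},\qquad
M_k=W_{i,i}^{11}+W_{i,i+1}^{11}F_kW_{i+1,i}^{11}.
\]
Multiply the normal row vector of each hyperplane by $W_{i+1,i}^{1\bullet}$, and let $\Lc$ be the list of nonzero products, with repetitions. For $i=N$ there is one index $k$ and $\Lc$ is empty. Column $a$ of $G_k$ has the form $b+\beta_k$, and none of $\beta_k$, $M_k$, $\Lc$ depends on $b$. We consider two conditions.
\begin{itemize}
\item[(E1)] No principal submatrix of any $M_k$ has a real eigenvalue in $[1,\infty)$.
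\item[(E2)] Every eigenvalue with real part at least $1$ of such a submatrix has geometric multiplicity one.
\end{itemize}
Both hold if all $-I+M_k$ are totally Hurwitz, but they also permit complex eigenvalues with arbitrarily large real parts.

For $\sigma\subseteq V$, let $A_{k\sigma}+I$ be the $n\times n$ matrix whose rows in $\sigma$ are those of $G_k$ and whose other rows vanish. The subspace $Z_\sigma$ of vectors supported on $\sigma\cup\{a\}$ contains $\ev$ and is invariant under $A_{k\sigma}$. The eigenvalues of $A_{k\sigma}$ are $-1$ and those of $(M_k)_{\sigma\sigma}-I$. Under (E1) we may therefore define
\[
r_{k\sigma}(\lambda)=(\lambda I-A_{k\sigma})^{-1}\ev\in Z_\sigma,\qquad\lambda\ge0 .
\]
The \emph{test vectors} of $(k,\sigma)$ are, up to sign, the rows of $G_k$ and those $\ell\in\Lc$ that do not vanish identically on $Z_\sigma$.

\begin{definition}[Nondegenerate layer]\label{def:nondeg}
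The layer is \emph{nondegenerate} if (E1) holds and, for all $k$ and $\sigma$:
\begin{itemize}
\item[(N1)] the pair $(A_{k\sigma},\ev)$ is stabilizable;
\item[(N2)] for each test vector $\ell$, the function $\lambda\mapsto\ell\,r_{k\sigma}(\lambda)$ is nonzero at $0$ and has only simple zeros in $(0,\infty)$.
\end{itemize}
\end{definition}

The next result, proved in Appendix~\ref{app:proofs}, shows that layers with unique equilibria are generically nondegenerate.

\begin{lemma}[Uniqueness and genericity]\label{lem:generic}
\mbox{}
\begin{itemize}
\item[(i)] The dynamics~\eqref{eq:red} has a unique equilibrium for all $d$ and $c_{i+1}^1$ if and only if (E1) holds.
\item[(ii)] With the other weights fixed, (E2) holds for almost every $W_{i,i}^{11}$.
\item[(iii)] If (E1) and (E2) hold, then the layer is nondegenerate for almost every $b$.
\end{itemize}
\end{lemma}

\subsection{A Compact Family of Error Dynamics}

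We need estimates that are uniform in the input and in the size of the error. We therefore embed the error dynamics in a family that is closed under recentering and rescaling. Let $\Fc$ be the set of maps $f:\real^n\to\real^n$ of the form
\[
f_j(z)=-z_j+\varphi_j(g_j(z))\quad(j\in V),\qquad f_j(z)=-z_j\quad(j\notin V),
\]
with the following ingredients.
\begin{itemize}
\item The function $\varphi_j$ is continuous, vanishes at $0$, and has slope $1$ on an interval $I_j$ and slope $0$ elsewhere. The endpoints of $I_j$ lie in $[-\infty,\infty]$ and may coincide.
\item The map $g:\real^n\to\real^V$ is continuous and vanishes at $0$. For some offsets $\gamma_\ell\in[-\infty,\infty]$, it is affine, with slope among the $G_k$, on each open cell of the hyperplanes $\{\ell z=\gamma_\ell\}$, $\ell\in\Lc$.
\end{itemize}
If $\Phi_i(z^*,\xi)=0$, then the \emph{error field} $z\mapsto\Phi_i(z^*+z,\xi)$ belongs to $\Fc$, whatever the values of $\xi$, $c_i^1$, and $c_{i+1}^1$. Indeed, on each cell of the pulled-back hyperplanes the argument of $h_{i+1}$ stays in the closure of one cell of $h_{i+1}$.

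Let $\Fc_0\subseteq\Fc$ consist of the maps that can be written with all offsets and endpoints in $\{0,\pm\infty\}$. For such maps we always use a representation of this kind. The set $\Fc_0$ is finite, and its members are positively homogeneous.

We next describe the regions on which $f\in\Fc$ is affine. Take the closure $Q$ of a cell on which $g$ has slope $G_k$. For each $j\in V$, take one of the closed intervals $J_j$ of positive length into which the endpoints of $I_j$ cut $\real$. We call
\[
P=\{z\in Q:\ g_j(z)\in J_j\text{ for all }j\in V\}
\]
a \emph{piece of type} $(k,\sigma)$, where $\sigma$ is the set of $j$ for which $\varphi_j$ has slope $1$ on $J_j$. The finitely many pieces cover $\real^n$, and on $P$ the map $f$ equals $A_{k\sigma}z$ plus a constant. For $f\in\Fc_0$ the pieces are cones and the constants are zero.

Each affine inequality defining $P$ has a normal that either is a test vector or vanishes on $Z_\sigma$. We call those of the first kind \emph{test inequalities}. The \emph{margin} $\mu_P(p)\in[0,\infty]$ of a point $p\in P$ is the least slack of the test inequalities at $p$. Once a piece is fixed, we write $A$ and $r$ for $A_{k\sigma}$ and $r_{k\sigma}$.

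We use the theorem of Fujisawa and Kuh~\cite{FK} in the following form: a piecewise-affine map $\real^n\to\real^n$ whose slopes all have positive leading principal minors is a homeomorphism.

\begin{lemma}[Properties of the family]\label{lem:family}
Let (E1) hold.
\begin{itemize}
\item[(i)] The members of $\Fc$ have a common Lipschitz constant $L$, and $\Fc$ is compact under locally uniform convergence. If $f\in\Fc$, $p\in\real^n$, and $\rho>0$, then $f_{p,\rho}(z)=(f(p+\rho z)-f(p))/\rho$ defines a member of $\Fc$.
\item[(ii)] For $f\in\Fc$ and $p\in\real^n$ there is a \emph{tangent field} $f'\in\Fc_0$ with $f(p+z)=f(p)+f'(z)$ for all small $z$. Every limit of $f_{0,\rho}$ along a sequence $\rho\to\infty$ lies in $\Fc_0$.
\item[(iii)] For $f\in\Fc$, $\lambda\ge0$, and $w\in\real$, the equation
\begin{equation}\label{eq:profile}
\lambda p=f(p)+w\ev
\end{equation}
has a unique solution $p=p_f(\lambda,w)$, which is continuous in $(\lambda,w)$.
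\end{itemize}
\end{lemma}

\begin{proof}
(i) There are finitely many slopes, which gives $L$. From any sequence in $\Fc$, extract a subsequence along which the offsets and endpoints converge in $[-\infty,\infty]$, the maps $g$ converge locally uniformly, and the slope attached to each sign pattern of $(\ell z-\gamma_\ell)_{\ell\in\Lc}$ is constant. A compact subset of a limiting cell eventually lies in the cell with the same sign pattern, so the limit is in $\Fc$. Passing to $f_{p,\rho}$ replaces $\gamma_\ell$ by $(\gamma_\ell-\ell p)/\rho$ and $I_j$ by $(I_j-g_j(p))/\rho$, and preserves the slopes.

(ii) These new offsets and endpoints tend to $0$ or $\pm\infty$ as $\rho\to0$ or $\rho\to\infty$. Since $f$ is piecewise affine, the restriction of $f_{p,\rho}$ to the unit ball is independent of $\rho$ for small $\rho$.

(iii) The slopes of $p\mapsto\lambda p-f(p)$ are the matrices $\lambda I-A_{k\sigma}$. Each of their principal minors is a power of $1+\lambda$ times a (possibly empty) principal minor of $(1+\lambda)I-M_k$, and is positive by (E1). Hence the map is a homeomorphism. On each piece the solution has the form $(\lambda I-A)^{-1}(w\ev+\mathrm{const})$. So $p_f$ is locally bounded, and it has a closed graph.
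\end{proof}

\subsection{Global Stabilization by Nonnegative Pulses}

In this subsection we study
\begin{equation}\label{eq:f}
\dot z=f(z)+v\ev,\qquad f\in\Fc .
\end{equation}
The layer is assumed nondegenerate in the next three lemmas. If $\lambda=0$ or $f\in\Fc_0$, then $e^{\lambda t}p_f(\lambda,w)$ solves~\eqref{eq:f} with $v=we^{\lambda t}$. Our first lemma says that feedback makes this solution attract a ball whose radius is proportional to its margin.

\begin{lemma}[Local capture]\label{lem:capture}
There is $\eta>0$ with the following property. Let $f\in\Fc$ and $\lambda\ge0$, with $\lambda=0$ or $f\in\Fc_0$. Let $p=p_f(\lambda,w)$ lie in a piece $P$, and let $\|z(0)-p\|\le\eta\,\mu_P(p)$. Then some command with $|v(t)-we^{\lambda t}|\le\|z(0)-p\|/\eta$ for all $t$ yields $z(t)-e^{\lambda t}p\to0$.
\end{lemma}

\begin{proof}
The point $p(t)=e^{\lambda t}p$ stays in $P$ with margin at least $\mu_P(p)$. Write $z-p(t)=\zeta+\zeta^\perp$ with $\zeta\in Z_\sigma$ and $\zeta^\perp\perp Z_\sigma$. By (N1), choose a row vector $K$ such that $A+\ev K$ is Hurwitz, and let $v=we^{\lambda t}+K\zeta$.

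Suppose that $\|z-p(t)\|$ is at most a sufficiently small fixed multiple of $\mu_P(p)$. Then $p(t)+\zeta\in P$, since the test inequalities have enough slack and the others are unaffected by $\zeta$. Also $g_j(z)\in J_j$ for all $j\in V$, since $g$ is Lipschitz and the rows of $G_k$ are test vectors. As $\varphi_j$ is constant on $J_j$ for $j\notin\sigma$, we obtain
\[
\dot\zeta^\perp=-\zeta^\perp,\qquad\|\dot\zeta-(A+\ev K)\zeta\|\le L\|\zeta^\perp\| .
\]
It follows that $\|z(t)-p(t)\|+|K\zeta(t)|\le Ce^{-\alpha t}\|z(0)-p\|$, where $C,\alpha>0$ can be chosen to serve all of the finitely many types. For small $\eta$ the supposition therefore holds for all time.
\end{proof}

The curves $p_f$ meet switching hyperplanes, where the margin is zero, so local capture alone cannot follow them. The next lemma overcomes this. To move past a hyperplane at one growth rate, it uses the tangent field at a slightly \emph{higher} rate with a command of the \emph{opposite} sign. For this reason it treats all of $\Fc_0$ and both signs at once.

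For $f\in\Fc_0$ and $\omega\in\{1,-1\}$, let $\Rc(f,\omega)$ be the closure of the set reachable from the origin by commands with $\omega v\ge0$. By homogeneity and continuous dependence, it is a closed cone that is forward invariant under such commands.

\begin{lemma}[Continuation in the growth rate]\label{lem:rate}
For all $f\in\Fc_0$, $\omega\in\{1,-1\}$, and $\lambda\ge0$, we have $p_f(\lambda,\omega)\in\Rc(f,\omega)$.
\end{lemma}

\begin{proof}
First let $\lambda>L$ and $p=p_f(\lambda,\omega)$. The solution from the origin with $v=\omega e^{\lambda t}$ satisfies $\|z(t)-e^{\lambda t}p\|\le e^{Lt}\|p\|$. So $e^{-\lambda t}z(t)\to p$, and the claim holds.

Let $\lambda_0\ge0$ be the least number such that the claim holds for all $f$, $\omega$, and $\lambda>\lambda_0$. By continuity it also holds at $\lambda_0$. Suppose that $\lambda_0>0$. Since $\Fc_0$ is finite, there are $f$, $\omega$, a piece $P$, and a sequence $\delta_\nu\downarrow0$ with
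\[
p_\nu:=p_f(\lambda_0-\delta_\nu,\omega)\in P\setminus\Rc(f,\omega).
\]
We derive a contradiction in three steps.

\emph{Step 1: the margin opens linearly.} We have $p_\nu=\omega r(\lambda_0-\delta_\nu)$. The limit $p=\omega r(\lambda_0)=p_f(\lambda_0,\omega)$ lies in $P\cap\Rc(f,\omega)$. With $q=-\omega\frac{dr}{d\lambda}(\lambda_0)\in Z_\sigma$,
\[
p_\nu=p+\delta_\nu q+O(\delta_\nu^2).
\]
Let $\ell z\ge0$ be a test inequality of $P$ that is tight at $p$. Then $\ell q\ge0$ because $p_\nu\in P$, and $\ell q\ne0$ by (N2). Hence $\ell q>0$, and there is $\mu>0$ such that $\mu_P(p_\nu)\ge\mu\delta_\nu$ for large $\nu$. It also follows that the tangent cone of $P$ at $p$ contains $sp+\hat q$ for every $s\in\real$ and every $\hat q\in Z_\sigma$ close enough to $q$. On this cone, the tangent field $f'$ of $f$ at $p$ coincides with $A$.

\emph{Step 2: a maneuver for the tangent field.} For small $\delta>0$, the vector
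\[
p'=-\omega r(\lambda_0+\delta)=-p+\delta q+O(\delta^2)\in Z_\sigma
\]
lies in that tangent cone. Thus $(\lambda_0+\delta)p'-f'(p')=-\omega\ev$, which means $p'=p_{f'}(\lambda_0+\delta,-\omega)$. By the definition of $\lambda_0$, the vector $p'/\delta$ belongs to $\Rc(f',-\omega)$. Fixing $\delta$ small enough, we obtain a solution of $\dot\zeta=f'(\zeta)+u\ev$ on some interval $[0,T]$ with
\[
\zeta(0)=0,\qquad\zeta(T)=-p/\delta+\tilde q,\qquad\|\tilde q-q\|\le\eta\mu/2 .
\]

\emph{Step 3: superposition.} By homogeneity, $f(\rho p+y)=\rho f(p)+f'(y)$ whenever $\rho>0$ and $\|y\|/\rho$ is small. Hence, for all small $\gamma>0$,
\[
z(t)=e^{\lambda_0(t-T)}p+\gamma\zeta(t),\qquad v(t)=\omega e^{\lambda_0(t-T)}+\gamma u(t)
\]
solve~\eqref{eq:f} on $[0,T]$, and $\omega v\ge0$. As $z(0)\in\Rc(f,\omega)$, also $z(T)=(1-\gamma/\delta)p+\gamma\tilde q\in\Rc(f,\omega)$. Choose $\gamma$ so that $\gamma/(1-\gamma/\delta)=\delta_\nu$ and rescale. This gives $p+\delta_\nu\tilde q\in\Rc(f,\omega)$ for large $\nu$.

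For large $\nu$, this point is within $\eta\mu\delta_\nu$ of $p_\nu$. Apply Lemma~\ref{lem:capture} with $\lambda=\lambda_0-\delta_\nu$ and $w=\omega$. The command differs from $\omega e^{\lambda t}$ by at most $\mu\delta_\nu<1$, so it has sign $\omega$, and $e^{-\lambda t}z(t)\to p_\nu$. Therefore $p_\nu\in\Rc(f,\omega)$, a contradiction.
\end{proof}

We return to general $f\in\Fc$ and follow the curve of equilibria $w\mapsto p_f(0,w)$, which ends at $p_f(0,0)=0$. We say that $z$ \emph{leads to} $z'$ with a class of commands if $z'$ is in the closure of the set reachable from $z$ with that class. For commands with values in a fixed interval this relation is transitive, by continuous dependence.

\begin{lemma}[Descent along the equilibria]\label{lem:descent}
Let $f\in\Fc$.
\begin{itemize}
\item[(i)] For every $w\ge0$, the point $p_f(0,w)$ leads to the origin with commands in $[0,w]$.
\item[(ii)] Every $z\in\real^n$ leads to $p_f(0,w)$, for some $w>0$, with nonnegative commands.
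\end{itemize}
\end{lemma}

\begin{proof}
(i) By continuity, there is a least $w_0\in[0,w]$ such that $p_f(0,w)$ leads to $p:=p_f(0,w_0)$ with commands in $[0,w]$. Suppose that $w_0>0$. Choose $\delta_\nu\downarrow0$ such that all $p_\nu=p_f(0,w_0-\delta_\nu)$ lie in one piece $P$. Then $p\in P$ and $p_\nu=p+\delta_\nu q$ with $q=-r(0)$. By (N2), no test vector annihilates $q$. So there is $\mu\in(0,1]$ with $\mu_P(p_\nu)\ge\mu\delta_\nu$ for large $\nu$.

The tangent field $f'$ at $p$ satisfies $f'(q)=Aq=\ev$, that is, $q=p_{f'}(0,-1)$. By Lemma~\ref{lem:rate}, some command $u\le0$ steers $\dot\zeta=f'(\zeta)+u\ev$ from the origin to within $\eta\mu$ of $q$. For large $\nu$, the function $p+\delta_\nu\zeta(t)$ solves~\eqref{eq:f} with command $w_0+\delta_\nu u\in[0,w_0]$, and it ends within $\eta\mu\delta_\nu$ of $p_\nu$. Lemma~\ref{lem:capture} then gives convergence to $p_\nu$ with a command in $[w_0-2\delta_\nu,w_0]\subseteq[0,w]$. This contradicts the minimality of $w_0$.

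(ii) Choose $w_\nu\to\infty$ such that all $p_\nu=p_f(0,w_\nu)$ lie in one piece $P$ and $f_{0,w_\nu}\to f^\infty\in\Fc_0$. Then $p_\nu=p_*+w_\nu r(0)$ for a fixed vector $p_*$. Each test inequality $\ell z\ge\mathrm{const}$ of $P$ has $\ell r(0)\ge0$, and hence $\ell r(0)>0$ by (N2). So there is $\mu\in(0,1]$ with $\mu_P(p_\nu)\ge\mu w_\nu$ for large $\nu$.

Taking limits in $f_{0,w_\nu}(p_\nu/w_\nu)=-\ev$ shows that $r(0)=p_{f^\infty}(0,1)$. By Lemma~\ref{lem:rate}, some $u\ge0$ on an interval $[0,T]$ steers the system with field $f^\infty$ from the origin to within $\eta\mu/2$ of $r(0)$. Apply the command $w_\nu u$ to~\eqref{eq:f}, starting from $z$. The function $z(t)/w_\nu$ solves the system with field $f_{0,w_\nu}$ and command $u$, and its initial value tends to zero. Hence $\|z(T)-p_\nu\|\le\eta\mu w_\nu$ for large $\nu$. Lemma~\ref{lem:capture} now gives convergence to $p_\nu$ with a command in $[0,2w_\nu]$.
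\end{proof}

Compactness turns these qualitative statements into a uniform one.

\begin{theorem}[Finitely many pulses stabilize the layer]\label{thm:pulses}
Let the layer be nondegenerate, as it is for almost every $b$ under (E1) and (E2). There are finitely many commands $\pi_j:[0,T_j]\to[0,\infty)$, with $T_j>0$, such that the following holds. For every $f\in\Fc$ and every $z(0)\in\real^n$, there is $j$ for which the solution of~\eqref{eq:f} with $v=\|z(0)\|\pi_j$ satisfies
\[
\|z(T_j)\|\le\tfrac12\|z(0)\| .
\]
\end{theorem}

\begin{proof}
Let $f\in\Fc$ and $\|z(0)\|=1$. By Lemma~\ref{lem:descent}, some nonnegative command gives $\|z(T)\|<1/2$ at some time $T>0$. The same command does so for all nearby pairs $(f,z(0))$. The product of $\Fc$ and the unit sphere is compact, so finitely many commands suffice. If $\rho=\|z(0)\|>0$ is arbitrary, apply this to $f_{0,\rho}\in\Fc$ and $z(0)/\rho$. The case $z(0)=0$ is trivial.
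\end{proof}

Repeating the pulses drives the frozen dynamics to its equilibrium exponentially fast. The error and the command are bounded by a constant times the initial error, uniformly in the input. Even the local form of this property requires both spectral conditions.

\begin{proposition}[Necessity of the spectral conditions]\label{prop:nec}
Suppose that (E1) or (E2) fails. For every $b$ and $\xi$, there are $c_i^1$ and $c_{i+1}^1$, a zero $z^*$ of $\Phi_i(\cdot,\xi)$, and a neighborhood $O$ of $z^*$ with the following property. There are states in $X_i$ arbitrarily close to $z^*$ from which no solution of~\eqref{eq:frozen} with $v\ge0$ both stays in $O$ and converges to $z^*$.
\end{proposition}

\begin{proof}
Let $(M_k)_{\sigma\sigma}$ violate one of the conditions. Choose $z^*$ supported on $\sigma$, with those entries strictly between zero and saturation. Choose $c_{i+1}^1$ so that the argument of $h_{i+1}$ at $z^*$ lies in an open cell with slope $F_k$. Choose $c_i^1$ so that the total input of node $j$ is $z_j^*$ for $j\in\sigma$ and $-1$ for $j\in V\setminus\sigma$. In a neighborhood $O$ of $z^*$, the error obeys $\dot\zeta=A_{k\sigma}\zeta+v\ev$, which leaves $Z_\sigma$ invariant.

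The restriction of $A_{k\sigma}$ to $Z_\sigma$ has a left eigenvector $y$ for an eigenvalue with nonnegative real part. If (E1) fails, we can take both real, with $y^T\ev\ge0$. If (E2) fails, the eigenspace has dimension at least two and we can take $y^T\ev=0$. In either case $y_\sigma\neq0$, because the functional $\zeta\mapsto\zeta_a$ belongs to the eigenvalue $-1$. Take a small $\zeta(0)$ supported on $\sigma$ with $y^T\zeta(0)\ne0$, positive in the first case. Then $|y^T\zeta|$ is nondecreasing while the solution is in $O$.
\end{proof}

\section{Recruitment Across the Hierarchy}\label{sec:multi}

We now close the loop around the network~\eqref{eq:dyn}, under Assumption~\ref{as:U}. We consider layers $i\ge2$ of three kinds.
\begin{itemize}
\item[(a)] The reduced dynamics~\eqref{eq:red} is GES for every $d$, with constants that may depend on $d$.
\item[(b)] The layer is nondegenerate and has infinite range.
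\item[(c)] The layer is nondegenerate, $m_i$ is finite, and it has range $\bar v_i>0$. Moreover, for every $\xi\in X_{i-1}$ there is $w\in[0,\bar v_i]$ such that all solutions of~\eqref{eq:frozen} in $X_i$ with $v\equiv w$ converge.
\end{itemize}
Kind (c) asks for convergence at \emph{some} level of the pilot, whereas kind (a) asks for stability at level zero. The three kinds share the following property.

\begin{lemma}[Steering rules]\label{lem:rule}
Let layer $i$ be of kind (a), (b), or (c). To each $(\xi,z(0))\in X_{i-1}\times X_i$ one can assign a duration $T$ and a command $v:[0,T]\to[0,\bar v_i]$ such that the solution of~\eqref{eq:frozen} satisfies
\[
\|z(T)-H_i(\xi)\|\le\tfrac12\|z(0)-H_i(\xi)\| .
\]
The assignment can be made so that, for every $R$, there is $C$ with $1/C\le T\le C$ and $v\le C\|z(0)-H_i(\xi)\|$ whenever $\|\xi\|\le R$. For kind (a) one can take $v=0$.
\end{lemma}

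\begin{proof}
Kind (a) is treated in Appendix~\ref{app:ges}. For kind (b), apply Theorem~\ref{thm:pulses} to the error field $f$.

For kind (c), choose $\rho>0$ with $\rho\pi_j\le\bar v_i$ for all $j$, and use the pulses when the error is at most $\rho$. Consider any pair $(\xi,z(0))$ with error at least $\rho$. Under the constant command $w$ the error converges, and its limit must be $p_f(0,w)$. By Lemma~\ref{lem:descent}(i), some command in $[0,\bar v_i]$ then brings the error below $\rho/2$. The same command works for nearby pairs. For each integer $l\ge0$, the pairs with error at least $\rho$ and $l\le\|\xi\|\le l+1$ form a compact set, so finitely many commands serve all of them. These commands are bounded by $\bar v_i/\rho$ times the error.
\end{proof}

The controller of layer $i$ works as follows. At a sampling time $t_k$, starting with $t_0=0$, it takes the pair $(T,v)$ assigned to $(x_{i-1}(t_k),x_i(t_k))$. Until $t_{k+1}=t_k+\tau_iT$ it applies
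\begin{equation}\label{eq:controller}
u_i(t)=U_i\big(x_{i-1}(t),x_i(t),v_i(t)\big)\ge0,\qquad v_i(t)=v\big((t-t_k)/\tau_i\big).
\end{equation}
Each layer has its own sampling times. As in~\cite{NC2}, the control of a layer reads only that layer and the one above. For kind (a) it is the affine control described after Definition~\ref{def:range}.

\begin{theorem}[Recruitment without layer stability]\label{thm:main}
Let Assumption~\ref{as:U} hold, let each layer $i\in\{2,\dots,N\}$ be of kind (a), (b), or (c), and use the controller~\eqref{eq:controller}. For every $R>0$ there are $C,\alpha,\eps^*>0$, independent of the time constants, with the following property. If $\eps\le\eps^*$ and $\|x_i(0)\|\le R$ for all $i$, then, until $\|x_1\|$ first exceeds $R$, the solution exists and satisfies
\begin{align}
\|x_i(t)-H_i(x_{i-1}(t))\|&\le C\big(\eps_1+e^{-\alpha t/\tau_2}\big),\qquad i=2,\dots,N,\label{eq:fast}\\
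\|x_1(t)-\bar x_1(t)\|&\le C\eps_1e^{Ct/\tau_1}.\label{eq:slow}
\end{align}
In particular, the controller achieves selective recruitment in the sense of~\eqref{eq:limits}.
\end{theorem}

\begin{proof}
By Definition~\ref{def:range} and the nonexpansiveness of $[\,\cdot\,]_0^{m_i}$, the closed loop satisfies, for $i\ge2$,
\begin{equation}\label{eq:closed}
\tau_i\dot x_i=\Phi_i(x_i,x_{i-1})+v_i\ev_i+\Delta_i,\qquad\|\Delta_i\|\le\|W_{i,i+1}\|\,\|\tilde x_{i+1}\| .
\end{equation}
Put $E_i=\|\tilde x_i\|+v_i$ for $2\le i\le N$, together with $E_1=1$ and $E_{N+1}=0$. The disturbance acting on layer $i$ is measured by
\[
D_i=\tau_i\|\dot x_{i-1}\|+E_{i+1}.
\]
We assume $\eps\le1$ and proceed in five steps.

\emph{Step 1: one layer.} Suppose that $\|x_{i-1}\|\le R_{i-1}$ up to the time under consideration. In this step the constants depend only on $R_{i-1}$. On a sampling interval $[t_k,t_{k+1}]$, compare~\eqref{eq:closed} with the frozen solution $z$ that starts at $x_i(t_k)$ with $\xi=x_{i-1}(t_k)$. The interval has length at most $C\tau_i$, and $\|x_{i-1}(t)-\xi\|\le\tau_i^{-1}\int_{t_k}^tD_i$. The maps $\Phi_i$ and $H_i$ are globally Lipschitz, so Gronwall's inequality gives
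\[
\big\|x_i(t)-z\big((t-t_k)/\tau_i\big)\big\|+\|H_i(x_{i-1}(t))-H_i(\xi)\|\le\frac C{\tau_i}\int_{t_k}^tD_i .
\]
It also bounds the error of $z$ by $C\|\tilde x_i(t_k)\|$ on the whole interval. With Lemma~\ref{lem:rule} we obtain, for $t\in[t_k,t_{k+1})$,
\[
\|\tilde x_i(t_{k+1})\|\le\tfrac12\|\tilde x_i(t_k)\|+\frac C{\tau_i}\int_{t_k}^{t_{k+1}}D_i,\qquad
E_i(t)\le C\|\tilde x_i(t_k)\|+\frac C{\tau_i}\int_{t_k}^tD_i .
\]
Iterating, and using $t_{k+1}-t_k\le C\tau_i$, we find $C_i\ge1$ and $\alpha_i>0$, depending only on $R_{i-1}$, such that
\begin{equation}\label{eq:iss}
E_i(t)\le C_ie^{-\alpha_it/\tau_i}\|\tilde x_i(0)\|+C_i(\Kc_iD_i)(t),\qquad
(\Kc_iD)(t):=\frac1{\tau_i}\int_0^te^{-\alpha_i(t-s)/\tau_i}D(s)\,ds .
\end{equation}

\emph{Step 2: a priori radii.} Let $\rho$ bound all $\|\tilde x_i(0)\|$ over the initial states allowed in the statement. Define successively
\[
R_1=R,\qquad R_i=\max_{\|\xi\|\le R_{i-1}}\|H_i(\xi)\|+C_i\rho+2 .
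\]
This is not circular, because $C_i$ depends only on $R_{i-1}$. Initially $\|x_i\|\le R_i$ for all $i$. Let $J$ be the largest interval starting at $0$ on which the solution exists and these bounds hold. From now on $C$ may depend on all the radii, and hence on $R$, but not on $J$ or the time constants.

By~\eqref{eq:dyn} for $i=1$ and~\eqref{eq:closed} for $i\ge2$, we have $\tau_i\|\dot x_i\|\le C(E_i+E_{i+1})$ on $J$. Therefore
\begin{equation}\label{eq:D}
D_i\le C\eps_{i-1}(E_{i-1}+E_i)+E_{i+1}.
\end{equation}

\emph{Step 3: small gain.} Let $\alpha=\frac12\min_i\alpha_i$ and $\psi(t)=\eps_1+e^{-\alpha t/\tau_2}$. Since $\tau_i\le\tau_2$ for $i\ge2$, we have $e^{-\alpha_it/\tau_i}\le\psi(t)$ and $\Kc_i\psi\le\psi/\alpha$. The numbers $S_i=\sup_JE_i/\psi$, $i\ge2$, are finite. Let $S$ be their maximum. From~\eqref{eq:iss}, \eqref{eq:D}, and $\eps_1E_1\le\psi$ we get
\[
S_i\le C(1+\eps S+S_{i+1}),\qquad S_{N+1}=0 .
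\]
Downward induction on $i$ gives $S\le C'(1+\eps S)$ for a constant $C'$. Hence $S\le2C'$ once $\eps\le1/(2C')$. This proves~\eqref{eq:fast} on $J$.

\emph{Step 4: the lower layers stay inside their balls.} By Step~3, $E_j\le C$ and $D_j\le C\eps+E_{j+1}$ on $J$. Fix $j>i\ge2$ and apply $\Kc_i$ to inequality~\eqref{eq:iss} for $E_j$. The exponential term contributes at most $C\tau_j/\tau_i\le C\eps$. The convolution operators $\Kc_i$ and $\Kc_j$ commute, so
\[
\sup_J\Kc_iE_j\le C\eps+C\sup_J\Kc_iE_{j+1}.
\]
Downward induction on $j$ gives $\Kc_iE_{i+1}\le C\eps$. Then~\eqref{eq:iss} yields $E_i\le C_i\rho+C\eps$. For small $\eps$ it follows that $\|x_i\|\le R_i-1$ on $J$ for all $i\ge2$. On $J$ the state and the commands are bounded, and the lengths of the sampling intervals are bounded below. So the solution continues past any finite endpoint of $J$, and $J$ can end only when $\|x_1\|$ exceeds $R$.

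\emph{Step 5: the top layer.} The state $x_1$ solves the globally Lipschitz equation~\eqref{eq:rom} up to a perturbation of size at most $CE_2$. Gronwall's inequality gives
\[
\|x_1(t)-\bar x_1(t)\|\le\frac{Ce^{Ct/\tau_1}}{\tau_1}\int_0^t\psi\le Ce^{Ct/\tau_1}\eps_1\Big(\frac t{\tau_1}+\frac1\alpha\Big),
\]
which implies~\eqref{eq:slow} after enlarging $C$.

To deduce~\eqref{eq:limits}, choose $R$ larger than all $\|x_i(0)\|$ and than $1+\max_{[0,\bar t]}\|\bar x_1\|$. By~\eqref{eq:slow}, $J$ contains $[0,\bar t]$ for small $\eps$. The right side of~\eqref{eq:fast} tends to zero uniformly on $[\underline t,\bar t]$. Finally, $\|x_i^0\|\le\|\tilde x_i\|$, and the target in~\eqref{eq:limits} differs from the task-relevant block of $H_i(x_{i-1})$ by at most $C\|x_{i-1}^0\|$.
\end{proof}

Only $\eps_1$ appears in the error bounds. The other ratios need only stay below a fixed threshold. The next result records two situations that involve no stability hypothesis at all.

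\begin{corollary}[Generic hierarchies]\label{cor:generic}
Let Assumption~\ref{as:U} hold, and let every layer $i\ge2$ have a pilot and satisfy (E2). For almost all $(b_2,\dots,b_N)$, the conclusions of Theorem~\ref{thm:main} hold in each of the following cases.
\begin{itemize}
\item[(i)] All ranges are infinite.
\item[(ii)] All $m_i$ are finite, and $\bar v_i\min_j|(b_i)_j|>\Gamma$ for all $i\ge2$, where $\Gamma>0$ is a constant that does not depend on $(b_2,\dots,b_N)$.
\end{itemize}
In case (ii), the bound~\eqref{eq:fast} holds for all initial states and all $t\ge0$.
\end{corollary}

\begin{proof}
Lemma~\ref{lem:generic} gives nondegeneracy, which settles (i). In case (ii), the task-relevant inputs in~\eqref{eq:frozen}, apart from the term $b_iz_a$, are bounded in absolute value independently of the pilot weights. Let $\Gamma$ be this bound plus the largest saturation level. Under $v\equiv\bar v_i$ we have $z_a\to\bar v_i$, so the input of each task-relevant node eventually stays below zero or above saturation. Hence all solutions converge, and the layer is of kind (c). For the last claim, take $R$ larger than all $\|m_i\|$.
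\end{proof}

\begin{remark}[Optimality of the rate]\label{rem:rate}
Use any control, and let $\theta$ be the supremum of $\|\tilde x_2\|+\|\tilde x_3\|$ on $[\underline t,\bar t]$. Since $B_2^1=0$, we have $\tau_2\|\dot x_2^1\|\le C\theta$ there. Thus
\[
\|H_2(x_1(\bar t))-H_2(x_1(\underline t))\|\le2\theta+C\theta\,\frac{\bar t-\underline t}{\eps_1\tau_1}.
\]
If~\eqref{eq:limits} holds and $H_2(\bar x_1(\bar t))\ne H_2(\bar x_1(\underline t))$, then $\theta$ is at least a positive multiple of $\eps_1$ for small $\eps$. So no controller improves the order in~\eqref{eq:fast} when the target moves.
\end{remark}

\begin{remark}[Role of the hypotheses]\label{rem:hyp}
Uniqueness of equilibria is what makes the targets in~\eqref{eq:limits} well defined, and nondegeneracy is generic by Lemma~\ref{lem:generic}. Some condition on the range is unavoidable. For instance, the three-node network of~\cite{Sabau} satisfies (E1) and (E2), and for a certain constant input it has an asymptotically stable periodic orbit. Use it as the bottom of two layers, with that input, and let the pilot be its only task-irrelevant node. If the saturation level of the pilot is small enough, total stability keeps a solution that starts on the orbit near the orbit under every control. Recruitment then fails. Note also that our pilot may be strongly active during the initial transient. By~\eqref{eq:fast}, its rate is $O(\eps_1)$ after a time of order $\tau_2\log(1/\eps_1)$.
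\end{remark}

\section{Case Study: An Unstable Inhibitory Ring}\label{sec:case}

We verify the hypotheses by hand for a network in which silencing fails. Let $N=2$, and let the top layer be one node $x_1\in[0,1]$ with arbitrary incoming weights. The bottom layer consists of a pilot $s$ and three task-relevant nodes, indexed modulo $3$:
\begin{equation}\label{eq:ring}
\tau_2\dot s=-s+[1-u]_0^1,\qquad
\tau_2\dot y_j=-y_j+[x_1-\gamma y_{j-1}+b_js]_0^1 .
\end{equation}
Here $b=-(2,2,3)$, the subscript $j$ denotes its entries, and $\gamma>2$ is arbitrary. All four nodes and the control are inhibitory. The choice $u=1-v$ gives range $1$.

\subsection{Verification of the Hypotheses}

The proper principal submatrices of the ring matrix are nilpotent, and the full matrix has the simple eigenvalues $-\gamma$ and $\gamma e^{\pm\mathrm i\pi/3}$. So (E1) and (E2) hold, and the target is $y_j=x_1/(1+\gamma)$.

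Condition (N1) needs checking only for $\sigma=V$. The left eigenvectors for the nonreal eigenvalues are $(1,\varpi,\varpi^2)$, where $\varpi$ is a primitive cube root of unity. They do not annihilate $b$, since $2+2\varpi+3\varpi^2=\varpi^2$. By the Hautus test (see the proof of Lemma~\ref{lem:generic}), (N1) holds.

For (N2), the list $\Lc$ is empty. Let $Q_j$ be $-(1+\lambda)$ times row $j$ of $G$ applied to $r_\sigma(\lambda)$, and put $\theta=\gamma/(1+\lambda)\in(0,\gamma]$. Then $Q_j=|b_j|-\theta Q_{j-1}$ if $j-1\in\sigma$, and $Q_j=|b_j|$ otherwise. Up to a positive factor, each $Q_j$ is therefore one of
\[
|b_j|,\qquad|b_j|-\theta|b_{j-1}|,\qquad|b_j|-\theta|b_{j-1}|+\theta^2|b_{j-2}| .
\]
The quadratics have negative discriminants. The linear functions have simple zeros at $\theta\in\{2/3,1,3/2\}$. None of these corresponds to $\lambda=0$, where $\theta=\gamma>2$. Thus (N2) holds.

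Finally, $v\equiv1$ gives $s\to1$. All inputs of the ring then become negative, and $y\to0$. The layer is of kind (c).

\subsection{Comparison with Silencing}

By Theorem~\ref{thm:main}, for every $\gamma>2$, all small $\eps_1$, every initial state, and all $t\ge0$,
\[
s(t)+\Big\|y(t)-\frac{x_1(t)}{1+\gamma}\ones\Big\|\le C\big(\eps_1+e^{-\alpha t/\tau_2}\big),
\]
with an inhibitory control $u\in[0,1]$ and constants that depend on the weights.

Suppose instead that the pilot is silenced, with $s(0)=0$ and $u\ge1$, and that the top layer rests at a constant $x_1>0$. Then $y(t)=\chi(t/\tau_2)$ for a fixed solution $\chi$ of the ring, and~\eqref{eq:limits} would force $\chi$ to converge to the target. Near the target the ring is linear, with two eigenvalues of real part $\gamma/2-1>0$, and its stable subspace is the diagonal $y_1=y_2=y_3$. By symmetry and uniqueness of solutions, a solution that starts off the diagonal never meets it. So silencing fails from every initial state off the diagonal, however large the separation of timescales.

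\section{Conclusions and Future Work}

We have shown that stability of the task-relevant subnetworks is not a prerequisite for hierarchical selective recruitment. In a layer with unique equilibria and generic weights, one task-irrelevant node with sufficient range can supply the missing stability and still be inhibited in the limit. Such layers can be mixed freely with GES layers, and the resulting error has optimal order in the timescale ratio. Our pulses come from a compactness argument and depend on the weights, so we have no explicit bounds on their number or size, nor on the threshold $\eps^*$. Finding such bounds is open. Other open questions are the least range that a saturated layer needs, the treatment of multistable layers, and whether a small linear-threshold circuit can implement the controller.

\appendices

\section{Uniform Decay in Stable Piecewise-Affine Families}\label{app:ges}

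For layers of kind (a), the stability constants are not assumed to be uniform in the input. The following lemma supplies the uniformity that we need. It uses scaling, as~\cite{Simpson} does for one switching surface.

\begin{lemma}[Halving of small errors]\label{lem:small}
Let $\Psi:\real^n\times\real^q\to\real^n$ be piecewise affine. Suppose that, for every $d$, the origin is a globally asymptotically stable equilibrium of $\dot\zeta=\Psi(\zeta,d)$. Let the sequence $d_\nu$ be bounded and let $\zeta_\nu\to0$. Then there is $T>0$ such that, for infinitely many $\nu$, the solution from $\zeta_\nu$ with parameter $d_\nu$ satisfies $\|\zeta(T)\|\le\frac12\|\zeta_\nu\|$.
\end{lemma}

\begin{proof}
We use induction on $q$. We may assume that $\zeta_\nu\ne0$ and that $\delta_\nu=d_\nu-d\to0$ for some $d$. There is a positively homogeneous piecewise-affine map $\hat\Psi$ with $\hat\Psi(\zeta,\delta)=\Psi(\zeta,d+\delta)$ in a neighborhood of $(0,0)$. By total stability, solutions for $\Psi$ with $(\zeta(0),\delta)$ small enough stay in this neighborhood. They are thus solutions for $\hat\Psi$, and they converge to zero. For small $\delta$, Lyapunov stability also carries over. By homogeneity, the origin is globally asymptotically stable for $\hat\Psi(\cdot,\delta)$ for every $\delta$.

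For fixed $T$ and large $\nu$, the solutions for $\Psi$ and $\hat\Psi$ with data $(\zeta_\nu,\delta_\nu)$ agree on $[0,T]$. We may therefore work with $\hat\Psi$, and multiply each pair $(\zeta_\nu,\delta_\nu)$ by any positive number.

Suppose that $\delta_\nu/\|\zeta_\nu\|$ has a bounded subsequence, as it does when $q=0$. Normalize so that $\|\zeta_\nu\|=1$ and pass to a limit $(\zeta,\delta)$. Choose $T$ at which the solution with these data has norm below $1/2$. Continuous dependence gives the claim.

Otherwise $\|\zeta_\nu\|/\|\delta_\nu\|\to0$, and we may assume that $\delta_\nu/\|\delta_\nu\|\to\delta$. Divide the pairs by $\delta^T\delta_\nu$. The new states tend to zero. The new parameters are bounded and lie in the affine hyperplane $\{\delta':\delta^T\delta'=1\}$, which has dimension $q-1$. The induction hypothesis applies to the restriction of $\hat\Psi$ to these parameters.
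\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rule} for kind (a)]
Fix $\xi\in\real^{n_{i-1}}$ and let $z^*=H_i(\xi)$. Let $L$ be a Lipschitz constant of $\Phi_i$. We first check that $z^*$ is GES on all of $\real^{n_i}$ for $\dot z=\Phi_i(z,\xi)$. By hypothesis it is GES on the convex invariant set $\Omega=\{z\in X_i:z^0=0\}$. Since $\Phi_i(z,\xi)+z\in\Omega$ for every $z$, the distance from $z(t)$ to $\Omega$ is at most $e^{-t}\|z(0)-z^*\|$. Choose $T_0$ so that solutions in $\Omega$ at least halve their error in time $T_0$. Comparison with the solution that starts at the projection of $z(lT_0)$ onto $\Omega$ gives
\[
\|z((l+1)T_0)-z^*\|\le\tfrac12\|z(lT_0)-z^*\|+e^{LT_0}e^{-lT_0}\|z(0)-z^*\|,
\]
and GES follows. So Lemma~\ref{lem:small} applies to $\Psi(\zeta,\xi)=\Phi_i(H_i(\xi)+\zeta,\xi)$.

Take $v=0$, and let $T$ be the first time at which the error is halved, with $T=1$ if the error is zero. Then $T\ge\min\{1,(\log2)/L\}$. Suppose that $T$ tends to infinity along a sequence of inputs $\xi_\nu\to\xi$ and errors $\zeta_\nu\neq0$. By Lemma~\ref{lem:small}, $\|\zeta_\nu\|$ is bounded away from zero. Choose $T_1$ at which the flow of $\Psi(\cdot,\xi)$ has reduced all errors by a factor of at least $4$. Replacing $\xi$ by $\xi_\nu$ changes the solution at time $T_1$ by $O(\|\xi_\nu-\xi\|)$, uniformly in the initial error. Hence $T\le T_1$ for large $\nu$, a contradiction. So $T$ is bounded on bounded sets of inputs.
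\end{proof}

\section{Additional Proofs}\label{app:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:generic}]
(i) Under (E1), the negative of the right side of~\eqref{eq:red}, viewed on $\real^V$, is a piecewise-affine map whose slopes have positive principal minors. By~\cite{FK} it has exactly one zero, which necessarily lies in the box.

Conversely, suppose that (E1) fails for $M_k$. By the standard characterizations of P-matrices~\cite[Lemma~II.2]{NC1}, there is $y\ne0$ such that $w=(I-M_k)y$ satisfies $y_jw_j\le0$ for all $j$. Put
\[
\delta=(I-M_k)y^+-w^+=(I-M_k)y^--w^- .
\]
Then $(M_ky^\pm+\delta)^+=(y^\pm-w^\pm)^+=y^\pm$. Choose $c_{i+1}^1$ in an open cell of $h_{i+1}$ with slope $F_k$, and let $d=\delta-W_{i,i+1}^{11}h_{i+1}(c_{i+1}^1)$. If $y$ is scaled to be small enough, then $y^+$ and $y^-$ are distinct equilibria of~\eqref{eq:red}.

(ii) The discriminant of the characteristic polynomial of each principal submatrix of each $M_k$ is a nonzero polynomial in $W_{i,i}^{11}$. So for almost every $W_{i,i}^{11}$ all these submatrices have simple eigenvalues.

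(iii) There are finitely many types and test vectors, so we may treat them one at a time. Write $M=(M_k)_{\sigma\sigma}$ and $\hat b=(b+\beta_k)_\sigma$.

For (N1), the matrix $A_{k\sigma}$ acts as $-I$ on $\real^n/Z_\sigma$, and on $Z_\sigma$ it is
\[
\begin{bmatrix}M-I&\hat b\\0&-1\end{bmatrix}.
\]
A left eigenvector $(y,y_a)$ for an eigenvalue $\vartheta$ with nonnegative real part satisfies $y\ne0$, $y^TM=(1+\vartheta)y^T$, and $(1+\vartheta)y_a=y^T\hat b$. By the Hautus test, (N1) holds if $y^T\hat b\ne0$ for all such $y$. By (E2) there are finitely many such $y$ up to scaling, and each excludes a proper affine subspace of vectors $b$.

For (N2), put $\kappa=1+\lambda$. The vector $r=r_{k\sigma}(\lambda)$ has entry $1/\kappa$ at $a$, and its entries on $\sigma$ are $(\kappa I-M)^{-1}\hat b/\kappa$. Hence $\ell r$ is affine in $b$ and smooth in $(\lambda,b)$ for each test vector $\ell$. If $\ell\in\Lc$ and $\ell_\sigma=0$, then $\ell r=\ell_a/\kappa$ never vanishes. In the remaining cases, the gradient of $\ell r$ with respect to $b$ is nonzero for every $\lambda\ge0$:
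\begin{itemize}
\item If $\ell\in\Lc$ and $\ell_\sigma\ne0$, the gradient with respect to $b_\sigma$ is $\ell_\sigma(\kappa I-M)^{-1}/\kappa$.
\item If $\ell$ is row $j\notin\sigma$ of $G_k$, the derivative with respect to $b_j$ is $1/\kappa$.
\item If $\ell$ is row $j\in\sigma$ of $G_k$, then row $j$ of $(\lambda I-A_{k\sigma})r=\ev$ gives $\ell r=\kappa r_j$. The gradient with respect to $b_\sigma$ is thus a row of $(\kappa I-M)^{-1}$.
\end{itemize}
So $\ell r(0)$ vanishes only on a hyperplane of vectors $b$. Moreover, zero is a regular value of $(\lambda,b)\mapsto\ell r$ on $(0,\infty)\times\real^V$. The parametric transversality theorem~\cite[Ch.~2]{GP} states that zero is then a regular value of $\lambda\mapsto\ell r$ for almost every $b$. For such $b$, all zeros in $(0,\infty)$ are simple.
\end{proof}

\end{document}
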